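# A SHORT PROOF OF THE SCALING THEOREM FOR THE SCALED STOCHASTIC NEWTON ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the optimal scaling theorem of Bui-Thanh and Ghattas for the scaled stochastic Newton algorithm (sSN). The theorem concerns one step, with proposal variance $\ell^2n^{-1/3}$, from a state distributed according to an inhomogeneous product target in dimension $n$. The marginal log-density is smooth with polynomially bounded derivatives, and its second derivative lies between two negative constants. Assuming that the fourth order term of the log acceptance ratio converges in mean square, the theorem gives the limiting average acceptance rate and the leading term of the square-jump distance. We write the acceptance probability as a Cauchy average of exponentials, each of which factors over the coordinates. Both limits then follow by bounded convergence from the Taylor expansion of one even function. No central limit theorem or decoupling estimate is needed. We also exhibit non-Gaussian targets that satisfy the hypotheses but violate the mean–variance relation underlying recent general scaling theorems.

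**Key words.** Markov chain Monte Carlo; Optimal scaling; Stochastic Newton; Hessian; Cauchy distribution; Moment generating function.

**AMS subject classifications.** 60J22, 65C05, 65C40, 60E10

## 1. Introduction.

A local Metropolis-Hastings algorithm must shorten its steps as the dimension $n$ grows, and optimal scaling theory says by how much. On smooth product targets the proposal variance should be of order $n^{-1}$ for the random walk algorithm [7], and of order $n^{-1/3}$ for the Metropolis-adjusted Langevin algorithm (MALA) [8]. Components of unequal scale can force still shorter steps [1].

Bui-Thanh and Ghattas [2] remove the dependence on the scales by preconditioning MALA with the Hessian at the current state, which is held fixed during the accept-reject step. Their main result [2, Theorem 4.3] treats smooth product targets with curvature bounded above and below, under a hypothesis on the fourth order term of the log acceptance ratio $T$. For proposal variance $\ell^2n^{-1/3}$, it identifies a positive limiting acceptance rate $a(\ell)$ and shows that the square-jump distance is asymptotically proportional to $\ell^2a(\ell)n^{-1/3}$.

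The proof in [2], the only one we know, follows [1]. It splits $T$ into Taylor terms and a seventh order remainder, and bounds each of them. It then applies the Lindeberg-Feller theorem to one term and proves mean square limits for three others. A further approximation detaches one coordinate from $T$ in order to treat the jump distance.

For exact Metropolis-Hastings ratios, Vogrinc and Kendall [10] and Dobson, Sanz-Serna and Zygalakis [3] have streamlined this program. They deduce from the symmetry of the ratio that the limiting mean of $T$ is minus half its variance, and then apply a central limit theorem for triangular arrays. Freezing the Hessian destroys this symmetry, and we shall see that the mean–variance relation can fail under the hypotheses of [2]. These results therefore do not yield the theorem.

Our proof rests on the identity

$$
\min\{1,e^{r}\}=\mathbb E\big[e^{(1+\mathrm iU)r/2}\big],\qquad U\ \text{standard Cauchy}. \tag{1.1}
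$$

When $r=T$ is a sum of independent terms, the exponential factors. The acceptance rate and the jump distance are then given *exactly*, in finite dimension, by powers of one moment generating function. What remains is the limit $(1+b/n)^n\to e^b$.

The ingredients are classical. Identity (1.1) restates the characteristic function of the Cauchy law, and versions of it are used in option pricing [6] and for the intersection kernel [9]. Taking powers of a transform is the device behind the textbook proof of the central limit theorem. Fourier representations have been used to compute acceptance rates in lattice field theory, in problems with Gaussian variables [4, Section 5], [5, Appendix A]. The reduction to identically distributed coordinates and the vanishing of the odd order means are already in [2]. Our contribution is to use (1.1) to obtain both conclusions of the theorem from a single expansion.

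Section 2 describes the algorithm and defines the constants in the theorem. Section 3 carries out the proof and states the result as Theorem 3.3. Section 4, which the proof does not use, gives the example in which the mean–variance relation fails. Section 5 concludes.

## 2. The scaled stochastic Newton step on product targets.

As in [2], the target is

$$
\pi(\boldsymbol x)=\prod_{i=1}^n\frac1{\lambda_i}f\Big(\frac{x_i}{\lambda_i}\Big),\qquad f=e^{g},
$$

where $f$ is a probability density on $\mathbb R$ and the scales $\lambda_i>0$ may depend on $n$. We write $w=-g''$ and assume throughout that

$$
g\in C^\infty\text{ has polynomially bounded derivatives},\qquad 0<m\le w\le L<\infty. \tag{2.1}
$$

For a positive definite matrix $\boldsymbol A$, let $q_{\boldsymbol A}(\boldsymbol u,\cdot)$ be the density of $\mathcal N\big(\boldsymbol u+\frac{\sigma^2}2\boldsymbol A\nabla\log\pi(\boldsymbol u),\sigma^2\boldsymbol A\big)$. Given $\boldsymbol x$, sSN sets $\boldsymbol A=(-\nabla^2\log\pi(\boldsymbol x))^{-1}$ and draws $\boldsymbol y\sim q_{\boldsymbol A}(\boldsymbol x,\cdot)$. It moves to $\boldsymbol x^*=\boldsymbol y$ with probability

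$$
\alpha=1\wedge e^{T},\qquad T=\log\frac{\pi(\boldsymbol y)\,q_{\boldsymbol A}(\boldsymbol y,\boldsymbol x)}{\pi(\boldsymbol x)\,q_{\boldsymbol A}(\boldsymbol x,\boldsymbol y)},
$$

where $\wedge$ denotes the minimum, and otherwise stays at $\boldsymbol x^*=\boldsymbol x$. We take $\boldsymbol x\sim\pi$ and study $\mathbb E[\alpha]$ and the square-jump distance of the $i$th component,

$$
S=\mathbb E\big[(x_i^*-x_i)^2\big]=\mathbb E\big[(y_i-x_i)^2\alpha\big].
$$

Since $\boldsymbol A=\operatorname{diag}\big(\lambda_i^2/w(x_i/\lambda_i)\big)$, the scales cancel. To be precise, let $\xi\sim f$ and $z\sim\mathcal N(0,1)$ be independent, and define, for any real $\sigma$,

$$
v=\frac{z}{\sqrt{w(\xi)}}+\frac{\sigma g'(\xi)}{2w(\xi)},\qquad \eta=\xi+\sigma v,
$$

$$
t=\Big[g(\eta)-g(\xi)-\frac{\eta-\xi}{2}\big(g'(\xi)+g'(\eta)\big)\Big]-\frac{\sigma^2}{8w(\xi)}\Big[g'(\eta)^2-g'(\xi)^2\Big]. \tag{2.2}
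$$

Expanding the squares in the two Gaussian densities gives

$$
x_i=\lambda_i\xi_i,\qquad y_i-x_i=\lambda_i\sigma v_i,\qquad T=t_1+\dots+t_n, \tag{2.3}
$$

where the $(\xi_i,z_i,v_i,t_i)$ are independent copies of $(\xi,z,v,t)$. From now on, a function written without an argument is evaluated at $\xi$.

We need only crude bounds on these variables. Let $R=1+|\xi|+|z|$ and $|\sigma|\le1$. As $g'$ is $L$-Lipschitz, each of $v,\eta,g'(\xi),g'(\eta)$ is $\mathcal O(R)$, and the first bracket in (2.2) is at most $L(\eta-\xi)^2$ in modulus. As $g''\le-m$, the variable $\xi$ has Gaussian tails. Hence there are constants $B,\theta>0$ such that

$$
|t|\le B\sigma^2R^2,\qquad \mathbb E\big[e^{\theta R^2}\big]<\infty. \tag{2.4}
$$

By (2.1) and the chain rule, every $\sigma$-derivative of $t$ and of $v$ is bounded by a polynomial in $R$, uniformly in $|\sigma|\le 1$.

Let $c_j=c_j(\xi,z)$ be the $j$th Taylor coefficient of $t$ at $\sigma=0$, denoted by $C_{\cdot,j}$ in [2]. It has finite moments of all orders, and we set

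$$
K_1=\mathbb E[c_3^2],\qquad K_2=\mathbb E[c_6],\qquad \kappa=\mathbb E[c_4].
$$

The two brackets in (2.2) equal $-\frac1{12}g'''\cdot(\eta-\xi)^3+\mathcal O(\sigma^4)$ and $2g'g''\cdot(\eta-\xi)+\mathcal O(\sigma^2)$, respectively. Therefore

$$
c_0=c_1=c_2=0,\qquad c_3=\frac{w'z^3+3g'wz}{12\,w^{3/2}}. \tag{2.5}
$$

In particular $K_1>0$, because $g'$ vanishes at only one point. The proof does not require the value of $K_1$, but the expression in [2] follows from $\mathbb E[z^4]=3$, $\mathbb E[z^6]=15$ and $0=\int(fg'/w)'=\mathbb E[g'^2/w-1-g'w'/w^2]$:

$$
K_1=\frac1{48}\,\mathbb E\Big[\frac{9g'^2}{w}+\frac{5w'^2}{w^3}-6\Big].
$$

## 3. Optimal scaling analysis for sSN in high dimensions.

Fix $\ell>0$. The hypothesis of [2, Theorem 4.3] is that, for $\sigma^2=\ell^2n^{-1/3}$ and some $K_3$,

$$
C_4:=\sigma^4\sum_{i=1}^nc_4(\xi_i,z_i)\longrightarrow\ell^4K_3\quad\text{in }L^2. \tag{3.1}
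$$

The variable $C_4$ has mean $\ell^4n^{1/3}\kappa$ and variance $\ell^8n^{-1/3}\operatorname{Var}(c_4)$. Thus *(3.1) holds if and only if $\kappa=0$, and in that case $K_3=0$.*

### 3.1. Limiting average acceptance rate.

Let $U$ be a standard Cauchy variable independent of everything else, let $\zeta=(1+\mathrm iU)/2$, and write $\mathbb E_\zeta$ for expectation over $\zeta$ alone. Note that $|e^{\zeta r}|=e^{r/2}$ for real $r$.

LEMMA 3.1. *For all real $r$ and $\mu$, and all $\delta>0$:*

*i) $1\wedge e^r=\mathbb E_\zeta\big[e^{\zeta r}\big]$;*

*ii) $\mathbb E_\zeta\big[e^{\zeta\mu+\zeta^2\delta^2/2}\big]=\Phi(\mu/\delta)+e^{\mu+\delta^2/2}\,\Phi(-\delta-\mu/\delta)$, where $\Phi$ is the standard normal distribution function.*

*Proof.* The characteristic function of $U$ is $e^{-|\cdot|}$, so $\mathbb E_\zeta[e^{\zeta r}]=e^{(r-|r|)/2}$, which is i). Let $Z\sim\mathcal N(\mu,\delta^2)$. By Fubini's theorem and i), the left side of ii) equals

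$$
\mathbb E\big[e^{\zeta Z}\big]=\mathbb E\big[1\wedge e^Z\big]=\mathbb P(Z>0)+\mathbb E\big[e^Z1_{\{Z\le0\}}\big].
$$

Finally, $e^r$ times the $\mathcal N(\mu,\delta^2)$ density at $r$ equals $e^{\mu+\delta^2/2}$ times the $\mathcal N(\mu+\delta^2,\delta^2)$ density at $r$. □

For complex $s$, define the one-coordinate transforms

$$
M_s(\sigma)=\mathbb E\big[e^{st}\big],\qquad N_s(\sigma)=\mathbb E\big[v^2e^{st}\big].
$$

LEMMA 3.2. *There is $\sigma_0>0$ such that, for each fixed $s$ with $|\operatorname{Re}s|\le1$, the functions $M_s$ and $N_s$ are finite and smooth on $|\sigma|<\sigma_0$, and*

$$
M_s(\sigma)=1+s\kappa\,\sigma^4+\Big(sK_2+\frac{s^2}2K_1\Big)\sigma^6+o(\sigma^6)\qquad(\sigma\to0). \tag{3.2}
$$

*Proof.* Choose $\sigma_0\le1$ with $B\sigma_0^2<\theta$. On $|\sigma|<\sigma_0$, the functions $e^{st}$ and $v^2e^{st}$ and each of their $\sigma$-derivatives are bounded by a polynomial in $R$ times $e^{B\sigma_0^2R^2}$. This bound is integrable by (2.4), so we may differentiate under the expectation any number of times. By (2.5), the sixth order Taylor polynomial of $M_s$ is thus the expectation of

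$$
1+s\big(c_3\sigma^3+c_4\sigma^4+c_5\sigma^5+c_6\sigma^6\big)+\frac{s^2}2c_3^2\sigma^6 .
$$

The substitution $(\sigma,z)\mapsto(-\sigma,-z)$ leaves $t$ unchanged. Hence $M_s$ is even, and the odd powers drop out. □

Now let $0<\sigma<\sigma_0$. By Lemma 3.1 i) and (2.3), $\alpha=\mathbb E_\zeta\big[\prod_je^{\zeta t_j}\big]$. Fubini's theorem applies because $M_{1/2}$ and $N_{1/2}$ are finite, and independence of the coordinates gives the exact formulas

$$
\boxed{\ \mathbb E[\alpha]=\mathbb E_\zeta\big[M_\zeta(\sigma)^n\big],\qquad S=\lambda_i^2\sigma^2\,\mathbb E_\zeta\big[N_\zeta(\sigma)\,M_\zeta(\sigma)^{n-1}\big].\ } \tag{3.3}
$$

Assume (3.1), so that $\kappa=0$, and put $\sigma^6=\ell^6/n$. For each fixed $s$ with $\operatorname{Re}s=\frac12$, expansion (3.2) yields

$$
M_s(\sigma)^n=\Big(1+\frac{\ell^6(sK_2+s^2K_1/2)+o(1)}{n}\Big)^n\longrightarrow e^{\ell^6(sK_2+s^2K_1/2)}. \tag{3.4}
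$$

No uniformity in $s$ is required. Indeed, $|M_\zeta(\sigma)|^n\le M_{1/2}(\sigma)^n$, and the right side is a convergent sequence of numbers by the case $s=\frac12$ of (3.4). Bounded convergence in (3.3), followed by Lemma 3.1 ii) with $\mu=\ell^6K_2$ and $\delta^2=\ell^6K_1$, shows that $\mathbb E[\alpha]$ tends to

$$
a(\ell)=\Phi\Big(\frac{\ell^3K_2}{\sqrt{K_1}}\Big)+e^{\ell^6(K_2+K_1/2)}\,\Phi\Big(-\frac{\ell^3(K_1+K_2)}{\sqrt{K_1}}\Big). \tag{3.5}
$$

This limit is positive, and so is $\mathbb E[\alpha]$ for each $n$. Hence $\inf_n\mathbb E[\alpha]>0$.

### 3.2. Square-jump distance and optimal scaling.

The second formula in (3.3) differs from the first in one factor: $M_\zeta(\sigma)\to1$ is replaced by $N_\zeta(\sigma)\to N_\zeta(0)=\mathbb E[1/w]$. Since $|N_\zeta M_\zeta^{n-1}|\le N_{1/2}M_{1/2}^{n-1}$, bounded convergence applies again and gives

$$
S=\lambda_i^2\,n^{-1/3}\Big(\mathbb E\Big[\frac1w\Big]\,\ell^2a(\ell)+o(1)\Big). \tag{3.6}
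$$

This completes the proof of the following theorem.

THEOREM 3.3 (Bui-Thanh and Ghattas [2, Theorem 4.3]). *Assume (2.1), let $\boldsymbol x\sim\pi$ and $\sigma^2=\ell^2n^{-1/3}$, and suppose that $C_4\to\ell^4K_3$ in $L^2$. Then $K_3=0$, and the following hold.*

*i) The average acceptance rate is bounded away from zero in $n$ and converges to $a(\ell)$ in (3.5).*

*ii) The square-jump distance satisfies (3.6), where the $o(1)$ term depends on neither $i$ nor the scales.*

*iii) Consequently, $\ell^*$ maximizes $S$ asymptotically, in the sense that $\lim_{n}S(\ell)/S(\ell^*)\le1$ for every $\ell>0$, if and only if it maximizes $\ell^2a(\ell)$.*

REMARK 3.4. Formula (3.5) is [2, (4.5)] with $K_3$ set to its only possible value. Formula (3.6) is [2, (4.7)], where $g^2$ stands for $g''$, because $\lambda_i^2\mathbb E[1/w]=\mathbb E[-\lambda_i^2/g''(x_i/\lambda_i)]$. The remainder is written there as $o(n^{-1/3})$, which suppresses a factor $\lambda_i^2$. That factor is necessarily present, since $S/\lambda_i^2$ does not depend on the scales, and it matters only if $\lambda_i$ is unbounded in $n$.

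REMARK 3.5. Hypothesis (3.1) cannot be dropped. Take $\sigma^2=\ell^2n^{-1/3}$ in (3.2). If $\kappa<0$, then $\mathbb E[\alpha]\le M_{1/2}(\sigma)^n\to0$. If $\kappa>0$, then $1-\mathbb E[\alpha]\le\mathbb P(T<0)\le M_{-1/2}(\sigma)^n\to0$.

REMARK 3.6. Here, as in the proof in [2], "stationarity" means only that $\boldsymbol x\sim\pi$. The invariance of $\pi$ asserted in [2, Section 3] is not used, and it does not hold in general. To see this, fix $n$ and let $\psi=1/w$. Since $\psi$ is bounded and $\mathbb E[1-\alpha]\le\mathbb E|T|=\mathcal O(\sigma^3)$, a Taylor expansion and an integration by parts give

$$
\mathbb E\big[\psi(x_1^*/\lambda_1)-\psi(x_1/\lambda_1)\big]=\frac{\sigma^2}2\mathbb E\big[\psi\,(\psi''+g'\psi')\big]+\mathcal O(\sigma^3)=-\frac{\sigma^2}2\mathbb E\big[\psi'^2\big]+\mathcal O(\sigma^3).
$$

This is nonzero for small $\sigma>0$ unless $f$ is Gaussian.

## 4. A non-Gaussian example.

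The arguments of [3, 10] lead to the relation $K_2=-K_1/2$, under which (3.5) reduces to $2\Phi(-\ell^3\sqrt{K_1}/2)$. We now show that Theorem 3.3 covers targets for which this value is wrong. The same example shows that (3.1) can hold for non-Gaussian $f$, a question raised in [2, Remark 4.2].

LEMMA 4.1. *Under (2.1),*

$$
\kappa=\frac18\,\mathbb E\big[w\,(w^{-2})''\big],\qquad K_2+\frac{K_1}2=-\frac1{24}\,\mathbb E\big[w'\,(w^{-3})'''\big].
$$

*Proof.* Substitute $\sigma=\varepsilon\sqrt{w(\xi)}$ in $\eta$ and $t$. This gives the ordinary MALA proposal $\tilde\eta=\xi+\varepsilon z+\varepsilon^2g'/2$, with density $\tilde q(\xi,\cdot)$, and its exact log ratio $\tilde t$. The Taylor coefficients of $\tilde t$ in $\varepsilon$ are $w^{j/2}c_j$. Let $\psi$ be smooth and bounded, with polynomially bounded derivatives. The Metropolis-Hastings symmetry (compare [10, Proposition 3]) reads

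$$
\mathbb E\big[\psi(\xi)e^{\tilde t}\big]=\iint\psi(x)f(y)\tilde q(y,x)\,dx\,dy=\mathbb E\big[\psi(\tilde\eta)\big]. \tag{4.1}
$$

As in Lemma 3.2, both sides may be differentiated under the expectation near $\varepsilon=0$. Since $\mathbb E[z^{2p}]=(2p)!/(2^pp!)$, the coefficient of $\varepsilon^{2k}$ on the right is

$$
\frac1{2^kk!}\sum_{j=0}^k\binom kj\int fg'^j\psi^{(2k-j)}=\frac1{2^kk!}\int\psi^{(k)}\sum_{j=0}^k(-1)^{k-j}\binom kj\big(fg'^j\big)^{(k-j)},
$$

after integration by parts. Using $f'=fg'$, the last sum equals $fg'^2-f''=wf$ for $k=2$, and $2f'''-3(fg'^2)'+fg'^3=-2w'f$ for $k=3$. Comparing coefficients in (4.1), we obtain

$$
\mathbb E\big[\psi w^2c_4\big]=\frac18\mathbb E\big[w\psi''\big],\qquad \mathbb E\Big[\psi w^3\Big(c_6+\frac{c_3^2}2\Big)\Big]=-\frac1{24}\mathbb E\big[w'\psi'''\big].
$$

Take $\psi=w^{-2}$ in the first identity and $\psi=w^{-3}$ in the second. □

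Now consider

$$
f(u)\propto\exp\big(-u^2/2+\rho(u)\big),\qquad \rho(u)=\beta\sin u+\gamma\cos u,
$$

with $r=\sqrt{\beta^2+\gamma^2}$ small. Then $w=1+\rho$, so (2.1) holds, as does the condition $g\le0$ imposed in [2]. Uniformly on $\mathbb R$ we have $(w^{-2})''=2\rho+\mathcal O(r^2)$ and $(w^{-3})'''=3\rho'+\mathcal O(r^2)$, and $f$ is $1+\mathcal O(r)$ times the standard normal density. Lemma 4.1 therefore gives

$$
\kappa=\frac{\gamma}{4\sqrt e}+\mathcal O(r^2),\qquad K_2+\frac{K_1}2=-\frac18\Big(\beta^2\,\mathbb E[\cos^2z]+\gamma^2\,\mathbb E[\sin^2z]\Big)+\mathcal O(r^3).
$$

Since $\kappa$ is smooth in $(\beta,\gamma)$ near the origin, the implicit function theorem provides a curve $\gamma=\gamma(\beta)$ through the origin on which $\kappa=0$. For small $\beta\ne0$, the corresponding target is non-Gaussian, satisfies the hypotheses of Theorem 3.3, and has $K_2<-K_1/2$. Because $\mathbb E[1\wedge e^Z]$ is strictly increasing in the mean of a Gaussian $Z$, it follows that

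$$
a(\ell)<2\Phi\big(-\ell^3\sqrt{K_1}/2\big)\qquad\text{for every }\ell>0.
$$

## 5. Conclusions.

We have proved the scaling theorem of [2], under its original hypotheses, from the exact formulas (3.3) and the single expansion (3.2). The fourth order hypothesis is equivalent to $\mathbb E[w(w^{-2})'']=0$, and it forces $K_3=0$. It holds for some non-Gaussian targets, and when it fails the acceptance rate at the scaling $\ell^2n^{-1/3}$ tends to $0$ or $1$. All of these statements concern one step from $\boldsymbol x\sim\pi$ under (2.1). In view of Remark 3.6, the long-run behavior of sSN on non-Gaussian targets is a separate question.
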